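# The Hardness and Convergence Analysis of Ranked Bandits with UCB1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ranked bandits algorithm learns a diverse list of $k$ documents by running one bandit learner in each slot. With EXP3 as the learner, it earns a $1-1/e$ fraction of the optimal reward, up to sublinear regret. The variant with UCB1, called RankUCB1, was proposed alongside it in 2008 and performs better in experiments. Since lower slots do not see i.i.d. rewards, it has remained open whether RankUCB1 has the same guarantee, and whether it finds the greedy ranking. In this paper, we answer both questions. The guarantee fails: with fixed numbers of documents and slots, for every large horizon $T$ there is an instance on which RankUCB1 earns at most $0.62$ of the optimal reward. On every fixed generic instance, however, it almost surely departs from the greedy ranking in only $\Theta(\log T)$ rounds, and we determine the exact constant. This convergence is very slow in expectation. Under a mild condition, which covers every cascade model with distinct attraction probabilities in $(0,1)$, the expected regret is at least $T/\mathrm{polylog}(T)$.

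## 1 Introduction

Online learning to rank is a standard application of multi-armed bandits (MAB). In each of $T$ rounds the agent displays $k$ out of $n$ documents, and a random user clicks the first one that is relevant. The agent wants as many users as possible to click. Even with a known user distribution this is the NP-hard maximum coverage problem, for which the greedy algorithm gives a $(1-1/e)$-approximation (Nemhauser et al., 1978).

The ranked bandits algorithm (Radlinski et al., 2008; Streeter and Golovin, 2008) is the online form of greedy. Each slot has its own MAB learner, which is rewarded when its document is clicked. Let $\mathrm{OPT}$ be the best click probability of a list. With EXP3 in each slot, the expected number of clicks is at least
$$(1-1/e)\,\mathrm{OPT}\cdot T-O\big(k\sqrt{nT\log n}\big).\tag{1}$$

Radlinski et al. (2008) also put UCB1 (Auer et al., 2002) in each slot and obtained better empirical results. The proof of (1) does not cover this variant, because the rewards of a slot change whenever a higher slot changes its document. Slivkins et al. (2013, Section 5.1) record this obstacle. They also argue that the greedy ranking is the more natural benchmark, and note the absence of results for it. To our knowledge, neither a guarantee nor a counterexample is known for RankUCB1 under either benchmark.

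Our starting point is the analysis by Kong et al. (2021) of Thompson sampling with a greedy oracle. They observe a mismatch: one greedy step may spend $\log T/\Delta^2$ rounds resolving a tiny gap $\Delta$, while its decision changes the value of the whole solution by a constant. They obtain upper bounds by charging each round to the first step that leaves the greedy solution.

In this paper, we carry both ideas over to independent learners. The mismatch lets the top slot change its decision very late, when the lower slots can no longer react. This refutes (1) for RankUCB1 (Theorem 1). A rare event produces a similar failure on a broad class of fixed instances (Theorem 2). The step-by-step analysis, together with a lemma showing that different slots stop exploring at the same time, proves convergence to the greedy ranking (Theorem 3).

## 2 Related Work

Earlier results against the greedy benchmark give the learner more information than a slot of RankUCB1 has. Slivkins et al. (2013) prove convergence, without a rate, for a contextual algorithm that sees the documents displayed above. Lin et al. (2015) obtain logarithmic greedy regret by keeping separate statistics for each prefix. Kong et al. (2021) observe the outcomes of base arms and maintain one shared model, as does Perrault (2022) for approximation regret. Coordinated algorithms attain logarithmic regret in the cascade model and related click models (Kveton et al., 2015; Lattimore et al., 2018).

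Several weaknesses of UCB that we use are known. Its regret has polynomial tails (Audibert et al., 2009), which obstructs the analysis of nested UCB learners in tree search (Shah et al., 2020). Such learners can have transient phases whose length is a tower of exponentials (Coquelin and Munos, 2007; Orseau and Munos, 2024). An attacker can steer UCB by altering logarithmically many rewards (Jun et al., 2018), and our change of measure for Theorem 2 is in that spirit. Independent UCB learners can also synchronize their experiments (Hansen et al., 2021), which is what Theorem 3 must rule out. None of these works analyzes ranked bandits.

## 3 Setting

There are $n$ documents and $k$ slots, with $2\le k<n$. A user is identified with the set $V\subseteq[n]$ of documents relevant to that user. The users $V_1,V_2,\ldots$ are independent draws from an unknown distribution $D$. In round $t$ the agent displays a list $S_t$, and the user clicks its first relevant document, if any. Let
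$$r(S)=\mathbb P(V\cap S\ne\emptyset),\qquad \mathrm{OPT}=\max_{|S|=k}r(S).$$

The greedy ranking $S_g=(g_1,\ldots,g_k)$ is defined recursively. With $S_{g,i}=\{g_1,\ldots,g_i\}$, the document $g_i$ maximizes
$$\mu_i(a)=r(S_{g,i-1}\cup\{a\})-r(S_{g,i-1}).$$
Following Lin et al. (2015) and Kong et al. (2021), the *greedy regret* is
$$R_g(T)=\mathbb E\Big[\sum_{t=1}^T\max\{r(S_g)-r(S_t),0\}\Big].$$

Theorems 2 and 3 use the following assumption, which holds for Lebesgue-almost every $D$.

**Assumption 1.** The empty set and all singletons have positive probability under $D$. For each $i\le k$, the values $\mu_i(a)$ with $a\notin S_{g,i-1}$ are distinct.

**An example: the cascade model.** Suppose documents are relevant independently, with distinct probabilities in $(0,1)$. Then Assumption 1 holds and the greedy ranking is optimal.

## 4 Algorithm

Algorithm 1 presents RankUCB1. Before round $t$, slot $i$ has proposed document $a$ a total of $N_{t,i}(a)$ times and has earned total reward $W_{t,i}(a)$ from it.

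> **Algorithm 1: RankUCB1.** In each round $t=1,2,\ldots$:
>
> 1. Each slot $i$ proposes a document $a_{t,i}$ maximizing the index
> $$U_{t,i}(a)=\frac{W_{t,i}(a)}{N_{t,i}(a)}+\sqrt{\frac{2\ln t}{N_{t,i}(a)}}.$$
> The index is infinite if $N_{t,i}(a)=0$. Ties are broken in a fixed order.
> 2. Slot $i$ displays its proposal unless it is already displayed above. In that case it displays the lowest-numbered document not displayed above.
> 3. Slot $i$ receives reward $1$ if it displays its own proposal and is clicked, and $0$ otherwise.

Radlinski et al. (2008) leave the replacement in Step 2 arbitrary. We fix one rule for definiteness.

## 5 Lower Bound

We first define the gaps used in the analysis.

**Definition 1 (Gaps).** For $a\ne g_i$, let $\Delta_{a,i}=\mu_i(g_i)-\mu_i(a)$. Under Assumption 1, let $\delta>0$ be a common lower bound on $D(\emptyset)$, on every $D(\{a\})$, and on every nonzero difference $|\mu_i(a)-\mu_i(a')|$.

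We now describe the instance that refutes (1). Let $k$ be a large multiple of $8$, and set
$$m=k/8,\qquad R=k-3-2m,\qquad \beta=0.405/k,\qquad q=1/(k-1),$$
$$c_1=4\cdot10^{-4},\qquad c_2=10^{-3}c_1,\qquad c_3=10^{-3}c_2.$$
For a large constant $M$ and a small constant $\varepsilon$, put
$$\tau=10^{-4}T,\qquad \Delta=\sqrt{2M\ln T/\tau}.$$

The *control* documents are $X_1,\ldots,X_M,Y,x,y,z$, and $z$ has the highest number of all documents. The *main* documents are $A_j,A'_j,B_j$ for $j\le m$, $J_r$ for $r\le R$, and $O_1,\ldots,O_k$.

Table 1 lists disjoint groups of users, one for each value of the subscript in a row. Each starred group is split into $k$ equal parts, and the $l$-th part also finds $O_l$ relevant. The remaining users find nothing relevant.

| Probability | Relevant documents |
|---|---|
| $c_1$ | $X_1,\ldots,X_M,Y$ |
| $c_2$ | $x,y$ |
| $c_3$ | $z$ |
| $2\varepsilon$ | $X_1,\ldots,X_M,z$ |
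| $2\varepsilon$ | $Y,x,z$ |
| $\Delta$ | $Y,z$ |
| $\beta+(2m+1-j)k^{-3}$ (★) | $A_j,B_j$ |
| $\beta$ (★) | $A_j$ |
| $\beta$ (★) | $A'_j,B_j$ |
| $\beta+(m+1-j)k^{-3}$ (★) | $A'_j$ |
| $0.3\,q(1-q)^{r-1}$ (★) | $J_r$ |
| $0.3(1-q)^R$ (★) | none except $O_l$ |
| $2\varepsilon$ | $A_j,y$ |
| $\varepsilon$ | $B_j$ |
| $k^{-3}$ | $J_r,x$ |
| $Rk^{-3}-(2m-1)\varepsilon$ | $y$ |
| $\pi_a$ | the main document $a$ |

*Table 1: The hard instance. The masses $\pi_a\in(0,\varepsilon)$ only remove ties. They satisfy $\pi_{A_j}=\pi_{B_j}$ and are otherwise generic.*

The documents $J_r$ and $O_l$ follow the usual tight example for greedy coverage. At first RankUCB1 settles on the list
$$(X_l,\ x,\ z,\ A_1,\ldots,A_m,\ A'_1,\ldots,A'_m,\ J_1,\ldots,J_R).$$
Slot 1 needs $\tau=2M\ln T/\Delta^2$ rounds to move to $Y$. This moves slot 2 to $y$ at time $2\tau$, which replaces each $A_j$ by $B_j$ at time $4\tau$.

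The last change uncovers a constant fraction of users, and the bottom slots should now take the documents $A_j$. However, the change to $y$ has already raised the indices of the $J_r$ above those of all other documents. The bottom slots therefore stop exploring and never notice.

**Theorem 1 (Failure of the $1-1/e$ guarantee).** *There are constants $n$ and $k$ such that, for every sufficiently large $T$, some user distribution makes Algorithm 1 satisfy*
$$\mathbb E\Big[\sum_{t=1}^T r(S_t)\Big]\le0.62\cdot\mathrm{OPT}\cdot T,\qquad \mathrm{OPT}\ge\tfrac12.$$

Since $1-1/e>0.632$, bound (1) fails for RankUCB1 with any error term that depends only on $n,k,T$ and is sublinear in $T$. The proof is in Appendix B.

The gap $\Delta$ above shrinks with $T$. The next theorem concerns fixed instances, and is proved in Appendix C.

**Theorem 2 (Lower bound on a fixed instance).** *Suppose Assumption 1 holds and some $d\notin S_g$ has $\mu_{k-1}(d)<\mu_{k-1}(g_k)$. There is a constant $C$, depending on the instance, such that the following holds for all large $T$. With probability at least $(\ln T)^{-C}$, all but $(\ln T)^C$ of the first $T$ lists consist of $g_1,\ldots,g_{k-1}$ followed by a document other than $g_k$. Hence*
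$$R_g(T)=\Omega\big(T/(\ln T)^C\big).$$

In the cascade model of Section 3, any document outside the top $k$ can serve as $d$, and $R_g$ is the ordinary regret.

## 6 Upper Bound

Let $E_i(t)$ be the number of rounds $s\le t$ in which $(a_{s,1},\ldots,a_{s,i})\ne(g_1,\ldots,g_i)$. Write $\ln^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates.

**Theorem 3 (Upper bound).** *Under Assumption 1, Algorithm 1 satisfies*
$$\lim_{T\to\infty}\frac{E_k(T)}{\ln T}=\sum_{i=1}^k\sum_{a\ne g_i}\frac{2}{\Delta_{a,i}^2}\qquad\text{almost surely.}\tag{2}$$
*Moreover, for a constant $c>0$ depending on the instance,*
$$R_g(T)=O\big(T/(\ln^{(k-1)}T)^c\big).\tag{3}$$

We sketch the proof in Section 6.2 and give it in full in Appendix D.

### 6.1 Discussions

**Comparison with MAB.** The inner sum in (2) is the exploration rate that slot $i$ would have if the greedy prefix were fixed above it. Almost surely, independent learning therefore costs nothing at leading order.

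**Tightness of the upper bound.** For $k=2$, both bounds on $R_g(T)$ have the form $T/(\ln T)^{\Theta(1)}$ on every instance covered by Theorem 2. For $k\ge3$, the regret on these instances is $o(T)$ and $T^{1-o(1)}$, but the two bounds differ in the subpolynomial factor.

**Uniform and fixed-instance guarantees.** Theorem 3 concerns a fixed distribution, whereas (1) is uniform over distributions. Genericity does not restore (1). Perturbing the instance of Theorem 1 by $T^{-2}$ in total variation can make it satisfy Assumption 1, and changes the expected number of clicks by $O(1)$.

### 6.2 Proof Sketch

As in Kong et al. (2021), we treat the greedy steps in order. Suppose the first $i-1$ slots rarely leave the greedy prefix. In slot $i$, every frequently proposed document is then estimated accurately. The difficulty is that $g_i$ might be proposed only logarithmically often, and always while a higher slot is exploring. Its estimate would stay wrong forever.

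Slot $i$ explores when the index of its leading document crosses the index of a rarely proposed one. The latter has only polylogarithmically many possible values. A crossing at a prescribed time $t$ thus confines the leader's click total to a polylogarithmic set. This total fluctuates on the scale $\sqrt t$, even given the entire trajectory of the higher slots. Simultaneous exploration is therefore rare enough to stop altogether, after which $g_i$ is estimated correctly and takes over.

## 7 Conclusion

We have shown that RankUCB1 does not inherit the $1-1/e$ guarantee of ranked bandits. On a fixed generic instance it does find the greedy ranking almost surely, at the usual UCB1 rate, although its expected regret can be nearly linear.

We have not optimized the ratio $0.62$, and the constants $n,k$ in Theorem 1 are very large. The exact worst-case ratio, and convergence in the presence of exact ties, remain open.

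## References

- Audibert, Munos and Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.
- Auer, Cesa-Bianchi and Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*.
- Coquelin and Munos (2007). Bandit algorithms for tree search. *UAI*.
- Hansen, Misra and Pai (2021). Algorithmic collusion: supra-competitive prices via independent algorithms. *Marketing Science*.
- Jun, Li, Ma and Zhu (2018). Adversarial attacks on stochastic bandits. *NeurIPS*.
- Kong, Yang, Chen and Li (2021). The hardness analysis of Thompson sampling for combinatorial semi-bandits with greedy oracle. *NeurIPS*.
- Kveton, Szepesvári, Wen and Ashkan (2015). Cascading bandits: learning to rank in the cascade model. *ICML*.
- Lattimore, Kveton, Li and Szepesvári (2018). TopRank: a practical algorithm for online stochastic ranking. *NeurIPS*.
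- Lin, Li and Chen (2015). Stochastic online greedy learning with semi-bandit feedbacks. *NeurIPS*.
- Nemhauser, Wolsey and Fisher (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*.
- Orseau and Munos (2024). Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.
- Perrault (2022). When combinatorial Thompson sampling meets approximation regret. *NeurIPS*.
- Radlinski, Kleinberg and Joachims (2008). Learning diverse rankings with multi-armed bandits. *ICML*.
- Rogozin (1961). An estimate for concentration functions. *Theory of Probability and Its Applications*.
- Shah, Xie and Xu (2020). Non-asymptotic analysis of Monte Carlo tree search. *SIGMETRICS*.
- Slivkins, Radlinski and Gollapudi (2013). Ranked bandits in metric spaces: learning diverse rankings over large document collections. *JMLR*.
- Streeter and Golovin (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.

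## A Notations

We omit the slot subscript when it is clear, and call $N_t(a)$ the *count* of $a$.

The *gain* of $a$ in a slot and round is the conditional probability, given the past, that proposing $a$ would be rewarded. If $S$ is displayed above, the gain is $r(S\cup\{a\})-r(S)$. Let $\bar m_t(a)$ be the average gain of the proposals of $a$ before round $t$.

Let $Z_N(a)$ be the sum of reward minus gain over the first $N$ proposals of $a$, stopped if there are fewer. This is a martingale, and the Azuma–Hoeffding inequality gives
$$\mathbb P(|Z_N(a)|\ge u)\le2e^{-2u^2/N}.\tag{4}$$

The lemmas in Appendices D.1 and E do not depend on any of the theorems.

## B Proof of Theorem 1

Choose the parameters in this order:

1. $k$ large;
2. $\eta\le10^{-5}$ small, and $M=\lceil100/\eta^3\rceil$, which fixes $n$;
3. $t_0=4\cdot10^4nk$;
4. $\varepsilon\le k^{-4}$ small, and then the $\pi_a$;
5. $T$ large.

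Constants in $O(\eta)$ depend only on $k$. All $o(\cdot)$ terms refer to $T\to\infty$. Put $\theta=\tau/1000$.

We work on the event of Lemma 3. We also require $\max_{N\le T}|Z_N|\le\sqrt T(\ln T)^{1/4}$ for every document in slot 1. By Kolmogorov's maximal inequality, this fails with probability $o(1)$.

The *own* documents of slots $1$, $2$, $3$ and $3+j$ (for $j\le m$) are, respectively, $\{X_1,\ldots,X_M,Y\}$, $\{x,y\}$, $\{z\}$ and $\{A_j,B_j\}$. A round is *aligned* for one of these slots if every higher slot proposes an own document. Put
$$\lambda_0=c_2+Rk^{-3}+\varepsilon,\qquad\lambda_j=2\beta+(2m+1-j)k^{-3}+\varepsilon+\pi_{A_j}.$$
In aligned rounds, Table 1 gives the following gains.

- In slot 2, $y$ has gain $\lambda_0$. The gain of $x$ is $\lambda_0+\varepsilon$ below an $X_l$, and $\lambda_0-\varepsilon$ below $Y$.
- In slot $3+j$, $B_j$ has gain $\lambda_j$. The gain of $A_j$ is $\lambda_j+\varepsilon$ below $x$, and $\lambda_j-\varepsilon$ below $y$. Every other document has gain at most $\lambda_j-k^{-3}/2$.

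**Step 1: the first three slots use their own documents.** All bounds in this step hold for $t$ above a constant independent of $\varepsilon$ and $T$.

In slot 1, own documents have gain at least $c_1$ and the others have gain at most $c_1/2$. By Lemma 3(a,c), each of the others is proposed at most $145\ln t/c_1^2$ times up to round $t$.

In slot 2, give $y$ the nominal value $\lambda_0$. Give $x$ the nominal value $\lambda_0-\varepsilon$ below $Y$ and $\lambda_0+\varepsilon$ otherwise. Their gains never exceed these values. The shortfall is at most $2c_2$ below $x$ or $y$, at most $k^{-3}$ below at most $k$ further documents, and zero otherwise. So the squared shortfalls sum to at most
$$145c_1^{-2}(8c_2^2+k^{-5})\ln t\le(\ln t)/144.$$
Writing $\bar\nu_t(a)$ for the average nominal value, Lemma 3(b) gives
$$U_{t,2}(a)\ge\bar\nu_t(a)+\tfrac1{12}\sqrt{\ln t/N_{t,2}(a)},\qquad a\in\{x,y\}.\tag{5}$$
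In particular $U_{t,2}(y)\ge\lambda_0\ge c_2$. Documents other than $x,y$ have gain at most $c_2/2$ in aligned rounds, so by Lemma 3(c) they are proposed $O(\ln t)$ times. For $z$ this gain bound holds in every round, so $z$ is proposed at most $145\ln t/c_2^2$ times.

The document $z$ is never a replacement in slot 2. It is therefore displayed above slot 3 at most $290\ln t/c_2^2$ times, and otherwise has gain at least $c_3$ in slot 3. Since $290c_3^2/c_2^2<1/144$, Lemma 3(b) gives $U_{t,3}(z)\ge c_3$. All other gains in aligned rounds are at most $c_3/2$, so other documents are proposed $O(\ln t)$ times.

The constants in these $O(\ln t)$ bounds depend only on $n$ and $k$.

**Step 2: slot 1 switches at time $\tau$.** Suppose $Y$ is proposed at $t\in[t_0,\theta]$. Some $X_l$ has count at most $t/M$, so Lemma 3(a) gives
$$\tfrac16\sqrt{M\ln t/t}\le\Delta+3\sqrt{\ln t/N_t(Y)}.$$
Here $\sqrt{M\ln t/t}\ge\sqrt{M\ln\theta/\theta}\ge12\Delta$, and hence $N_t(Y)\le1296t/M$. So there is a constant $t_1$, independent of $\varepsilon$, with
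$$N_{t,1}(Y)\le\eta t\qquad(t_1\le t\le\theta).\tag{6}$$

Next suppose $Y$ is proposed at $t\le\tau$ with count at least $\eta\tau$. Its index exceeds the common gain of the $X_l$ by at most
$$\Delta+3\sqrt{\ln T/(\eta\tau)}\le(1+\eta/4)\Delta.$$
Some $X_l$ has count $N\le(1-\eta)\tau/M$. Its index exceeds its gain by at least $(1-o(1))\Delta/\sqrt{1-\eta}$. This follows from Lemma 3(a) if $N\le\tau/(200M)$, and from $|Z_N|/N=o(\Delta)$ otherwise. Since $1/\sqrt{1-\eta}\ge1+\eta/2$, this contradicts the choice of $Y$. So $Y$ is proposed at most $\eta\tau+1$ times up to $\tau$.

Conversely, once an $X_l$ has count at least $(1+\eta)\tau/M$, its index exceeds its gain by at most $\Delta/\sqrt{1+\eta}+o(\Delta)<\Delta$. It then loses to $Y$. The $X_l$ thus receive at most $(1+\eta)\tau+M$ proposals in total, of which at most $3\eta\tau$ come after $\tau$.

**Step 3: slot 2 holds $x$ until $\theta$.** Enlarge $t_1$, independently of $\varepsilon$, so that for $t\ge t_1$ inequality (5) holds and slot 2 has made at most $t/4$ proposals outside $\{x,y\}$. Take $\varepsilon\le(4t_1)^{-1/2}/24$.

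We show by induction that $N_t(y)\le5184N_t(x)$ whenever $y$ is proposed at $t\in[t_1,\theta]$.

- If $t<4t_1$, then $\bar\nu_t(x)\ge\lambda_0-\varepsilon\ge\lambda_0-\frac1{24}\sqrt{\ln t/N_t(x)}$.
- If $t\ge4t_1$, the induction hypothesis gives $N_t(y)\le\max\{t_1,5184N_t(x)+1\}$. Since $N_t(x)+N_t(y)\ge3t/4-1$, we get $N_t(x)\ge10^{-4}t$. By (6), $\bar\nu_t(x)\ge\lambda_0+0.8\varepsilon$.

In both cases, (5) shows that proposing $y$ requires $\frac1{24}\sqrt{\ln t/N_t(x)}\le3\sqrt{\ln t/N_t(y)}$. This closes the induction.

The second case gives $U_t(x)\ge\lambda_0+0.8\varepsilon$ throughout $[4t_1,\theta]$. By Lemma 3(c), $y$ is proposed $O(\ln t)$ times up to any $t\le\theta$, with a constant depending on $\varepsilon$.

**Step 4: the main slots settle before $\theta$.** Assign to slots $4,\ldots,k$ the *targets*
$$A_1,\ldots,A_m,\ A'_1,\ldots,A'_m,\ J_1,\ldots,J_R.$$
Call a round clean for one of these slots if slot 1 proposes an own document, slots 2 and 3 propose $x$ and $z$, and all higher main slots propose their targets.

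In clean rounds the gains are fixed numbers that do not depend on $T$. The $X_l$ and $Y$ have gain zero. The positive gains are distinct by the choice of the $\pi_a$, and the target has the largest gain.

By Steps 1 and 3, Lemma 1 applies to slot 4 with $p=2$ and a large constant $w$. Its conclusion supplies the hypothesis for slot 5, and so on. Outside an event of probability $10^{-4}$, each main slot therefore misses its target in at most $O(1)+(\ln t)^{2k}$ of the first $t\le\theta$ rounds. Only $O(1)$ of these misses occur in rounds that are not clean.

**Step 5: $B_j$ is not underestimated.** We claim that, for large $t\le T$, at most $K\ln t$ of the first $t$ rounds are unaligned for slot $3+j$, where $K$ depends only on $n$ and $k$. For $j=1$ this is Step 1.

Suppose the claim holds for $j$. By Step 4, $A_j$ has count at least $10^{-8}t$ for all large $t\le T$. Its index is therefore at least $\lambda_j-k^{-3}/4$. Lemma 3(c) with $\kappa=k^{-3}/4$ bounds the proposals outside $\{A_j,B_j\}$ and gives the claim for $j+1$. The time from which these bounds hold may depend on $\varepsilon$, but $K$ does not.

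Now take a round $t\in[\theta/2,\theta]$ in which $A_j$ is proposed. Its index is at most $\lambda_j+2\varepsilon$. By Step 4 and Lemma 3(b),
$$U_t(B_j)\ge\lambda_j+\tfrac1{12}\sqrt{\ln t/N_t(B_j)}.$$
Hence $N_t(B_j)\ge\ln T/(30\varepsilon)^2$. Take $\varepsilon\le1/(210K)$. For every $t\in[\theta,T]$, with $N=N_t(B_j)$, we obtain
$$U_t(B_j)\ge\lambda_j-\frac{K\ln T}{N}+\frac16\sqrt{\frac{\ln t}{N}}\ge\lambda_j.\tag{7}$$

**Step 6: the switch propagates.** Consider a slot with documents $a,b$ and a time $s\in[\tau,2\tau]$ such that:

- apart from $O(\ln T)$ rounds, the slot proposes $a$ or $b$, the gain of $b$ is $\lambda$, and the gain of $a$ is $\lambda\pm\varepsilon$;
- apart from $O(\eta)T$ rounds, the sign is positive before $s$ and negative after $s$;
- $a$ has count $\theta-o(T)$ at time $\theta$, and $U_t(b)\ge\lambda$ on $[\theta,T]$.

We show that the slot proposes $a$ before $2s$ and $b$ after $2s$, apart from $O(\eta)T$ rounds.

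Let $\Phi(t)$ be the sum of the signs over the proposals of $a$ before $t$. On $[\theta,T]$,
$$U_t(a)=\lambda+\varepsilon\Phi(t)/N_t(a)+o(1).$$
So $a$ is proposed only if $\Phi(t)\ge-o(T)$. Once $b$ has count $\eta T$, it is proposed only if $\Phi(t)\le o(T)$.

On $[\theta,s]$ we have $\Phi(t)\ge\theta-O(\eta)T\ge\theta/2$. Thus $a$ is proposed in all but $O(\eta)T$ rounds before $s$. For $t\ge s$ it follows that
$$\Phi(t)=s-\#\{\text{proposals of }a\text{ in }[s,t)\}\pm O(\eta)T.$$
Hence $b$ has count at most $\eta T+1$ until time $2s-O(\eta)T$, and $a$ receives at most $s+O(\eta)T$ proposals after $s$. This proves the assertion.

By Steps 1–3, it applies to $(x,y)$ with $s=\tau$. By Steps 4 and 5, it then applies to each $(A_j,B_j)$ with $s=2\tau$.

**Step 7: the remaining slots keep their targets.** Define the following *schedule*. Slot 1 shows an own document and slot 3 shows $z$. Slot 2 changes from $x$ to $y$ at $2\tau$. Slot $3+j$ changes from $A_j$ to $B_j$ at $4\tau$. Every later slot shows its target throughout.

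We prove by induction over slots that the schedule is violated in $O(\eta)T$ rounds. The first $3+m$ slots are covered above. In each later slot the target has count at least $\theta/2$ from time $\theta$ on, so violations above change its average gain by $O(\eta)$.

*Slots with target $A'_j$.* On schedule before $4\tau$, the gain of $A'_j$ exceeds every other gain by at least $k^{-4}$. By Lemma 3(c), other documents receive $O(\eta)T$ proposals up to $4\tau$.

On schedule after $4\tau$, the gain of $A'_j$ falls to $\beta+(m+1-j)k^{-3}+\pi_{A'_j}$. It still leads by $k^{-4}$:

- each later $A'_{j'}$ is lower by at least $k^{-3}-\varepsilon$;
- each $A_{j'}$ has gain at most $\beta+\varepsilon$;
- each $O_l$ has gain at most $(0.3+2m\beta+1/k)/k+\varepsilon<\beta$;
- all other gains are also below $\beta$.

Apply Lemma 3(c) again, counting the proposals before $4\tau$ among the exceptions. Other documents receive $O(\eta)T$ proposals up to $T$.

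*Slots with target $J_r$.* Let $\ell=0.3q(1-q)^{r-1}+\pi_{J_r}$. On schedule, $J_r$ has gain $\ell$ before $2\tau$ and $\ell+k^{-3}$ afterwards. Before $4\tau$, every other gain on schedule is at most $\ell-k^{-4}$. In particular, the gain of $O_l$ is $0.3(1-q)^{r-1}/k+\pi_{O_l}$. By Lemma 3(c), other documents receive $O(\eta)T$ proposals up to $4\tau$. Lemma 3(a) then gives
$$U_t(J_r)\ge\ell+\frac{k^{-3}\tau-O(\eta)T}{T}\ge\ell+\frac{10^{-4}k^{-3}}2\qquad(3\tau\le t\le T).\tag{8}$$

In some round of $[\theta/2,\theta]$ the slot proposes $J_r$, and then all other indices are at most $\ell+o(1)$. By Lemma 4, the same is true in a round of $[3\tau,4\tau]$ in which it proposes $J_r$. While those documents are not proposed, their indices remain at most $\ell+o(1)$ up to time $T$. By (8), none of them is proposed again. This completes the induction.

**Step 8: the reward.** The documents $O_l$ cover all starred groups, so $\mathrm{OPT}\ge0.3+4m\beta=0.5025$. The scheduled list after $4\tau$ has click probability at most
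$$c_1+c_2+c_3+3m\beta+0.3\big(1-(1-q)^R\big)+O(1/k)+\Delta.$$
Here $3m\beta=0.151875$, and $0.3(1-(1-q)^R)$ tends to $0.3(1-e^{-3/4})<0.1583$ as $k\to\infty$. For large $k$ and $T$, the total is below $0.311<0.619\,\mathrm{OPT}$.

Every list has click probability at most $\mathrm{OPT}$. The rounds before $4\tau$ form a fraction $4\cdot10^{-4}$ of the horizon. For small $\eta$, the violations form a fraction at most $10^{-4}$. The excluded events have total probability at most $3\cdot10^{-4}$. Thus the expected reward is at most $0.6198\,\mathrm{OPT}\cdot T$. ∎

## C Proof of Theorem 2

Let $\varepsilon=\delta/10$ and
$$v_1=\mu_{k-1}(d),\qquad v_2=\mu_{k-1}(g_k),\qquad v_3=\mu_{k-1}(g_{k-1}).$$
Then $v_1$, $v_2-v_1$ and $v_3-v_2$ are all at least $10\varepsilon$. By submodularity, $\mu_i(g_i)\ge v_3$ for $i<k$.

For a large integer $L$, let $\tau(v)=\exp(Lv^2/2)$. This is the time at which a document with count $L$ and no reward has index $v$. Put $\tau_0=\tau(7\varepsilon)$ and $\tau_*=\tau(v_3-3\varepsilon)$. Choose $L=\Theta(\ln\ln T)$ so that $\tau_0\ge2(\ln T)^{2k}$. Then $\tau_*=(\ln T)^{O(1)}$.

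**A modified law.** Let $h_r=\lceil L^{1/(r+1)}\rceil$ and $h=h_1$. We define $k+3$ *promotions*.

| Promotion $r$ | Slot | Document | Threshold |
|---|---|---|---|
| $1\le r\le k-2$ | $r$ | $g_r$ | $L+rh$ |
| $k-1$ | $k-1$ | $d$ | $L+(k-1)h$ |
| $k$ | $k$ | $g_k$ | $L+kh$ |
| $k+1$ | $k-1$ | $g_k$ | $L+(k+1)h$ |
| $k+2$ | $k$ | $d$ | $\lceil L/\varepsilon^2\rceil$ |
| $k+3$ | $k-1$ | $g_{k-1}$ | $L+(k+2)h$ |

Promotion $r$ starts in the round $s_r$ in which its slot proposes its document with count equal to the threshold. That document is the slot's *favorite* until the slot's next promotion.

Define a law $\mathbb Q$ on user sequences by changing the rounds $t\le\tau_*$ as follows.

- In the $h_r$ rounds starting at $s_r$, the user is the singleton of the promoted document. If such intervals overlap, the smaller $r$ has priority. They will not overlap on the event considered below.
- In every other round, the user is drawn from $D$ conditioned on no slot being rewarded for a non-favorite.

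Call a round *modified* if it is of the first kind, or if $t\le\tau_*$ and some slot proposes a non-favorite. In all other rounds the user has law $D$. The conditioning event contains the empty user, so it has probability at least $\delta$. Conditioning can only increase the gain of a proposed favorite. From now on, gains are taken under $\mathbb Q$.

Let $\mathcal E$ be the event that, during the first $T$ rounds:

- $|Z_N|\le\varepsilon N$ for all slots, all documents and all $N\ge L$;
- for all $r$ and $j\ge h_r$, the first $j$ proposals of the promoted document from $s_r$ onwards have total reward within $\varepsilon j$ of their total gain.

The Azuma–Hoeffding inequality gives $\mathbb Q(\mathcal E)\to1$. We work on $\mathcal E$.

**A promoted document keeps its slot.** Consider a promotion with threshold $N$, whose document has no earlier reward in that slot. Put $\gamma_t=\sqrt{2\ln t/N}$. At time $s_r$ all other indices are at most $\gamma_{s_r}$. They remain at most $\gamma_t$ while those documents are not proposed. After $j$ consecutive proposals with total reward $W>\gamma_tj$, the favorite has index
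$$\frac W{N+j}+\gamma_t\sqrt{\frac N{N+j}}>\frac{\gamma_tj+\gamma_tN}{N+j}=\gamma_t,$$
so it is proposed again.

Suppose it is rewarded in its first $h_r$ rounds. Suppose also that, for each $j$, its gain is at least $v$ in all but $\varepsilon j$ of its first $j$ rounds. Then $W\ge(v-2\varepsilon)j$, and therefore
$$\text{it is proposed in every round for as long as }\gamma_t\le v-3\varepsilon.\tag{9}$$
Since $N\ge L$, this lasts at least until $\tau(v-3\varepsilon)$. The singleton rounds of all later promotions number $o(h_r)$, so they fit within the allowed exceptions.

**Promotions $1,\ldots,k$.** Before its first promotion, a slot has no reward and cycles through the documents. Thus $s_1<\dots<s_k=O(L)$, and these times are more than $h$ apart. Apply (9) to them in order.

- Each slot $i\le k-2$ holds $g_i$ until $\tau_*$.
- Slot $k-1$ holds $d$ at least until $\tau_0$.
- Slot $k$ holds $g_k$ at least until $\tau_0$, since a document not displayed above has gain at least $\delta$.

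Among documents without reward, a slot only proposes one of minimum count. So while a slot awaits a promotion, its unrewarded documents all have count $O(L)$. For the same reason, promotion $k+3$ cannot precede promotion $k+1$.

**Promotion $k+1$.** Let $s=\min\{s_{k+1},s_{k+2},\tau_*\}$. There are $O(L)$ modified rounds before $s$.

In slot $k$, the empirical mean of $g_k$ is at least $7\varepsilon$ throughout $[\tau_0,s+h]$. At its threshold, $d$ would have index at most $\varepsilon$. Hence $s_{k+2}>s+h$.

In slot $k-1$, the index of $d$ is at most $v_1+2\varepsilon$ on $[\tau_0,s]$. After $\tau(v_1+3\varepsilon)$, the unpromoted $g_k$ has a larger index, because its count is $L+o(L)$. From then until $s_{k+1}$ only unrewarded documents are proposed. Hence $s_{k+1}\le2\tau(v_1+3\varepsilon)$. By (9), $g_k$ then holds slot $k-1$ at least until $\tau(v_2-3\varepsilon)\ge\tau(v_1+7\varepsilon)$.

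**Promotion $k+2$.** During this period $g_k$ earns nothing in slot $k$, because it is displayed above. Its total reward there is at most $2\tau(v_1+3\varepsilon)$, and its count before $s_{k+2}$ is $t-O(L)$. After $\tau(v_1+4\varepsilon)$ its index is therefore $o(1)$, while the index of $d$ is bounded below by a positive constant. It follows that $s_{k+2}\le2\tau(v_1+4\varepsilon)$.

At time $s_{k+2}$, the index of $g_k$ in slot $k$ is at most that of $d$, which is at most $\varepsilon$.

**Promotion $k+3$.** In slot $k-1$, after $\tau(v_2-3\varepsilon)$ the unpromoted $g_{k-1}$ has index above $v_1+2\varepsilon$. So $d$ is not proposed again before $s_{k+3}$, and the slot makes only $O(L)$ non-favorite proposals. After $\tau(v_2+3\varepsilon)$, the index of $g_{k-1}$ also exceeds that of $g_k$, which is at most $v_2+2\varepsilon$. Hence $s_{k+3}\le2\tau(v_2+3\varepsilon)$. By (9), $g_{k-1}$ then holds the slot until $\tau_*$.

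These $O(L)$ non-favorite proposals come after $\tau(v_2-3\varepsilon)$, which is exponentially long in $L$ after $s_{k+2}$. So (9), with $v=\delta$ and $\gamma_t\le\varepsilon$, shows that $d$ holds slot $k$ from $s_{k+2}$ until $\tau_*$.

In total there are $O(L)$ modified rounds. At time $\tau_*$:

- in each slot $i<k$, the count of $g_i$ is at least $(\ln T)^{2k}$;
- in slot $k$, both $d$ and $g_k$ have count at least $(\ln T)^{2k}$;
- in slot $k$, the empirical mean of $g_k$ is at most $\varepsilon$.

**After $\tau_*$.** We claim that each slot $i<k$ misses $g_i$ at most $(\ln T)^{2i}$ times in $(\tau_*,T]$. By induction on $i$, the gains in slot $i$ differ from $\mu_i$ in $O(L+(\ln T)^{2i-2})$ of the first $T$ rounds. Every document with count at least $(\ln T)^{2i-1/2}$ therefore has index within $2\varepsilon$ of its value $\mu_i$. This includes $g_i$. So other documents are proposed only below that count, which proves the claim.

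In slot $k$, all but $O(L+(\ln T)^{2k-2})$ proposals of $d$ have gain at least $\delta$. Its index thus stays at least $8\varepsilon$. The index of $g_k$ is at most $\varepsilon+o(1)$, so $g_k$ is never proposed in $(\tau_*,T]$.

A document of $S_{g,k-1}$ is rewarded in slot $k$ only after $\tau_*$, and only when a higher slot deviates. Its index is below $8\varepsilon$ once its count reaches $(\ln T)^{2k}$. Hence all but $(\ln T)^{O(1)}$ lists have the form stated in the theorem, and each such list loses at least $\delta$.

Finally, for each user sequence in $\mathcal E$ that is possible under $\mathbb Q$, the likelihood ratio of $\mathbb P$ to $\mathbb Q$ is at least $\delta^{O(L)}$. The event of the theorem thus has probability at least $\delta^{O(L)}\mathbb Q(\mathcal E)=(\ln T)^{-O(1)}$. ∎

## D Proof of Theorem 3

Let $w$ be large. By Lemma 3(a,c) with $t_0=w$, with probability $1-O(1/w)$,
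$$E_1(t)\le w+n(36\ln t/\delta^2+1)\le2w+(\ln t)^2\qquad\text{for all }t.$$

For $i\ge2$, call a round *dirty* for slot $i$ if some higher slot misses its greedy document. Apply Lemma 1 to slots $2,\ldots,k$ in turn, with $\theta=\infty$. Put $w_1=2w$ and $w_i=\exp(w_{i-1}^C)$. With probability $1-O(1/w)$,
$$E_i(t)\le w_i+(\ln t)^{2i}\qquad\text{for all }i\text{ and }t,\tag{10}$$
and each slot misses its greedy document in only finitely many dirty rounds.

For some constant $C'$ we have $w_k\le\exp^{(k-1)}(w^{C'})$. Choosing $w=(\ln^{(k-1)}T)^{1/(2C')}$ gives $w_k\le\sqrt T$ for large $T$. Hence
$$R_g(T)\le\mathbb E[E_k(T)]\le\sqrt T+(\ln T)^{2k}+O(T/w),$$
which proves (3).

Letting $w\to\infty$ shows that, almost surely, (10) and the finiteness statement hold for some $w$. By (4) and the Borel–Cantelli lemma, $Z_N/N\to0$ almost surely as well.

Fix a slot $i$. By (10), the index of $g_i$ tends to $\mu_i(g_i)$. Every $a\ne g_i$ is proposed infinitely often, since otherwise its index would diverge. Only finitely many of these proposals are dirty, so its empirical mean tends to $\mu_i(a)$.

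Comparing indices at the last proposal of $a$ before $T$ gives
$$N_{T,i}(a)\le(2+o(1))\ln T/\Delta_{a,i}^2.$$
Comparing them in a round of $[T/2,T]$ in which $g_i$ is proposed gives the matching lower bound. Only finitely many rounds have two deviating slots, so summing over $i$ and $a$ proves (2). ∎

### D.1 Technical Lemmas

Both lemmas concern one slot $i\ge2$ under the following conditions.

- Each round is *clean* or *dirty*, as a function of the proposals of the higher slots in that round.
- In clean rounds, each document $a$ has a fixed gain $\mu(a)$.
- Some $\mu(a)$ is positive. The positive values are at least $\delta$ and pairwise at least $\delta$ apart. Also $D(\emptyset)\ge\delta$.

Let $g$ be the document maximizing $\mu$.

**Lemma 1.** *For $p\ge2$ there are $C$ and $w_0$, depending only on $n,\delta,p$, with the following property. For $w\ge w_0$, outside an event of probability $1/w$, the following holds for every $\theta\le\infty$. Suppose that for all $t\le\theta$, at most $w+(\ln t)^p$ of the first $t$ rounds are dirty. Then for all $t\le\theta$:*

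*(i) at most $\exp(w^C)+(\ln t)^{p+2}$ of the first $t$ rounds are dirty or have a proposal other than $g$;*

*(ii) at most $\exp(w^C)$ of them are dirty and have a proposal other than $g$.*

*Proof.* Define
$$f(t)=(\ln t)^{p+1},\qquad u_0=\lceil e^w\rceil,\qquad u_{j+1}=\big\lceil\exp((\ln u_j)^{p+2})\big\rceil,\qquad H=\lceil f(u_n^2)\rceil.$$
Both $\ln u_n$ and $H$ are bounded by powers of $w$. Choose $C$ so that $\exp(w^C)\ge5u_n$. We may then assume $\theta\ge u_n$.

We exclude three kinds of events, where collisions are defined in Lemma 2:

- $|Z_N(a)|>\delta N/20$ for some $a$ and some $N\ge w$;
- a $(u_j,u_{j+1},H,c)$-collision, for some $j<n$ and some $c$ with $\mu(c)>0$;
- a $(2^l,2^{l+2},\lceil f(2^{l+2})\rceil,g)$-collision, for some $2^l\ge u_0$.

By (4) and Lemma 2, their total probability is $e^{-\Omega(w)}\le1/w$.

For $u_0\le t\le\theta$, at most $2(\ln t)^p$ of the first $t$ rounds are dirty. Therefore
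$$N_t(a)\ge f(t)\quad\Longrightarrow\quad|U_t(a)-\mu(a)|\le\delta/4.\tag{11}$$

Say that $g$ is *settled* at $t\ge u_0$ if $N_t(g)\ge f(t^2)$. In that case, by (11), any other document proposed at $s\in[t,t^2]$ has count below $f(s)$. It follows that
$$N_{t^2}(g)\ge t^2-t-n(f(t^2)+1)\ge f(t^4),$$
so $g$ is settled at $t^2$. By iteration, in every round $s\in[t,\theta]$ the proposal is $g$ or has count below $f(s)$.

Suppose $g$ settles by time $u_n$. Then the slot misses $g$ at most $u_n+n(f(t)+1)$ times up to $t$, which gives (i). A miss in a dirty round after $4u_n$ would be an excluded event of the third kind, which gives (ii).

It remains to rule out that $g$ is never settled in $[u_0,u_n]$. Suppose so, and call a document *heavy* if its count is at least $H$. Some document is heavy at $u_0$, and $g$ is not heavy up to $u_n$. The set of heavy documents only grows, so it is constant on one of the $n$ intervals $I=[u_j,u_{j+1}]$.

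At most $nH$ proposals go to documents that are not heavy. So in $I$ some heavy document is proposed with count at least $u_0$. If its value $\mu$ were zero, it would have at most $H$ rewards. Its index would then be at most
$$H/u_0+\sqrt{2H/u_0}<H^{-1/2},$$
which is below the index of $g$. Thus the heavy document $c$ of largest value has $\mu(c)>0$. By (11), it is the only heavy document proposed in $I$.

Since events of the second kind are excluded, $g$ is not proposed in any dirty round of $[2u_j,u_{j+1}]$. It is not settled at $2u_j$, so its dirty proposals up to $u_{j+1}$ number less than
$$f(4u_j^2)\le(3\ln u_j)^{p+1}.$$

Take a round $s\in[u_{j+1}/2,u_{j+1}]$ in which $c$ is proposed. Then
$$U_s(g)\le U_s(c)\le\mu(g)-3\delta/4<1.$$
This forces $N_s(g)\ge2\ln s\ge(\ln u_j)^{p+2}$. At most a fraction $3^{p+1}/w$ of these proposals are dirty. So the empirical mean of $g$ is at least $\mu(g)-\delta/20-3^{p+1}/w$, which contradicts the last display for large $w$. ∎

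**Lemma 2 (Slots rarely explore together).** *Let $\mu(c)>0$. Say that a $(t,t',H,c)$-collision occurs if some round $s\in[2t,t']$ satisfies all of the following:*

- *$s$ is one of the first $H$ dirty rounds;*
- *every proposal in $[t,s]$ is $c$ or has count below $H$;*
- *the proposal at $s$ is not $c$.*

*Its probability is at most $CH^6\ln t'/\sqrt t$, where $C$ depends only on $n$ and $\delta$.*

*Proof.* We may assume $t>nH+1$ and $H\le\delta t/4$, since otherwise the bound is trivial.

Let $\mathcal G$ be generated by the outcomes of the higher slots in all rounds, where an outcome records which higher slot, if any, was clicked. The higher proposals in a round are determined by earlier outcomes. So prescribing a sequence of outcomes restricts each user separately. Given $\mathcal G$, the users are therefore independent, each conditioned on its own outcome, and the dirty rounds are determined.

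Let $\xi_u$ indicate that user $u$ finds $c$ relevant and clicks no higher slot. In a clean round with no higher click, the conditional mean of $\xi_u$ lies in $[\delta,1-\delta]$.

Except with probability $e^{-\Omega(t)}$, at least $\delta t/2$ rounds of $[t,2t)$ have no higher click, since this is so for every empty user. Condition on a value of $\mathcal G$ for which this holds. Fix one of the at most $H$ candidates for $s$, and condition also on the users before round $t$. The sum $\Sigma=\sum_{t\le u<s}\xi_u$ has conditional variance $\Omega(t)$. By Lemma 5, it takes each value with probability $O(t^{-1/2})$.

Suppose a collision occurs at $s$, and let $s'<s$ be the last round in which $c$ was proposed. Then $s-s'\le nH$. At $s'+1$, a document $a\ne c$ with count below $H$ is proposed. Put
$$N=N_{s'}(c),\qquad W=W_{s'}(c),\qquad\varphi(u)=\frac{W_{s'}(a)}{N_{s'}(a)}+\sqrt{\frac{2\ln u}{N_{s'}(a)}}.$$
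Comparing the indices of $c$ and $a$ at $s'$ and at $s'+1$ gives
$$N\varphi(s')\le W+\sqrt{2N\ln s'}\le(N+1)\varphi(s'+1).$$
Since $\varphi(s'+1)-\varphi(s')\le1/s'$, this interval has length at most $2+\sqrt{2\ln s}$.

There are $O(H)$ possibilities for $s'$ and at most $H^2$ for the pair $(N_{s'}(a),W_{s'}(a))$. All but $nH$ proposals in $[t,s)$ are of $c$. Hence $N$ is within $nH+1$ of $N_t(c)+s-t$, and $W$ is within $nH+1$ of $W_t(c)+\Sigma$.

A collision at $s$ thus confines $\Sigma$ to a set of $O(H^5\ln t')$ integers that is fixed by the conditioning. A union bound over this set and over $s$ completes the proof. ∎

## E Technical Lemmas

**Lemma 3 (Index estimates).** *Let $t_0>n$. With probability at least $1-4nk/t_0$, the following hold for every slot, every document $a$ and every $t\ge t_0$, with $N=N_t(a)$.*

*(a) $\bar m_t(a)+\frac16\sqrt{\ln t/N}\le U_t(a)\le\bar m_t(a)+3\sqrt{\ln t/N}$.*

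*(b) Assign a nominal value to each earlier proposal of $a$, with average $\bar\nu$. If the squared shortfalls of the gains below these values sum to at most $(\ln t)/144$, then $U_t(a)\ge\bar\nu+\frac1{12}\sqrt{\ln t/N}$.*

*(c) Let $\lambda\ge0$ and $\kappa>0$. Suppose some document has index at least $\lambda+\kappa$, and all but $G$ earlier proposals of $a$ had gain at most $\lambda$. Then $a$ is proposed only if $N\le2G/\kappa+36\ln t/\kappa^2$.*

*Proof.* By (4), $|Z_N|>\sqrt{1.5N\ln t}$ has probability at most $2t^{-3}$. Take a union bound over slots, documents, $N\le t$ and $t\ge t_0$. Part (a) follows because $\sqrt2-\sqrt{1.5}>1/6$ and $\sqrt2+\sqrt{1.5}<3$.

For (b), the Cauchy–Schwarz inequality bounds the average shortfall by $\frac1{12}\sqrt{\ln t/N}$. For (c), part (a) gives $U_t(a)\le\lambda+G/N+3\sqrt{\ln t/N}$, which is below $\lambda+\kappa$ for larger $N$. ∎

**Lemma 4.** *Fix a slot and a document $g$. Along the rounds $t>n$ in which $g$ is proposed, $F_t=\max_{a\ne g}U_t(a)/\sqrt{\ln t}$ is nonincreasing.*

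*Proof.* While a document is not proposed, its index divided by $\sqrt{\ln t}$ does not increase. Let $t<t'$ be consecutive rounds in which $g$ is proposed. Then $F_{t+1}\le F_t$, which covers the case $t'=t+1$. Otherwise another document is proposed at $t+1$, and
$$F_{t'}\le\frac{U_{t'}(g)}{\sqrt{\ln t'}}\le\frac{U_{t+1}(g)}{\sqrt{\ln(t+1)}}\le F_{t+1}\le F_t.\qquad∎$$

**Lemma 5 (Kolmogorov–Rogozin inequality; Rogozin, 1961).** *There is an absolute constant $C$ such that a sum of independent Bernoulli variables with total variance $\sigma^2>0$ takes each value with probability at most $C/\sigma$.*
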